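# Spectral Gap of a Decentralized Primal-Dual Proximal Algorithm with Overdetermined Gaussian Equality Constraints over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the decentralized primal-dual proximal algorithm of Feng et al. when each of $m$ agents holds $r$ linear equations in $n$ unknowns, and the equations jointly determine the solution. If the boxes are inactive and the nonsmooth costs are affine near the solution, the algorithm eventually converges linearly. Its worst rate over the costs is set by a spectral gap $\lambda$ that couples the network with the equations. We determine $\lambda$ for Gaussian equations, on every connected network and for any fixed uncoordinated stepsizes, provided that $n\gg\log m$ and that $mr/n$ and $n/r$ exceed one by a fixed margin. With high probability, $\lambda$ is the value of an explicit convex program, up to factors $1+o(1)$ in this value and in the ratio $r/n$. We also bound $\lambda$ for arbitrary equations and compare $1/\lambda$ with the time a random walk needs to meet about $n/r$ agents. For Gaussian equations with $mr\ge C(n+\log m)$, a local stepsize rule gives $1/\lambda=O((n+\log m)^2/r^2)$ with high probability on every connected network.

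## 1. Introduction

Feng et al. [1] solve constrained composite problems over networks by an edge-based primal-dual method built on the splitting of [2]. Each agent has private equality constraints and its own stepsizes, and a sublinear rate is proved. Their experiment gives one random equation in four unknowns to each of eight agents, so a part of the network already holds enough equations to identify the solution. This suggests a question: how does the speed of the algorithm on random equations depend on the network?

The existing bounds involve the whole network. For the linear solver of Mou et al. [3], Cao et al. [4] bound the error through walks that visit every agent. Tyagi [5] bounds the smallest eigenvalue of a Laplacian plus a block-diagonal matrix through the Fiedler value, which is of order $m^{-2}$ on a path. The best complexity bound we know is due to Yarmoshik et al. [6]. For smooth strongly convex costs, they reach accuracy $\epsilon$ in $O(\sqrt{\kappa_f\hat\kappa\kappa_W}\log(1/\epsilon))$ communication rounds, where the three factors are condition numbers of the costs, the constraints and the network. They show that this product is optimal in the worst case.

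The question is also one about random matrices. The formula obtained below is the spectral edge predicted by the coherent potential approximation [7,8], written in the variational style of Lehner [9]. General theorems compare Gaussian matrices with such predictions [10,11]. Applied directly here, they leave an additive error that is a fractional power of $1/n$, while the gap on a ring has order $(r/n)^2$. We therefore need relative accuracy, uniformly over networks. We use creation and annihilation operators, which are classical and have also been used for matrix concentration by Bandeira et al. [12].

The contributions are as follows:

1. For overdetermined Gaussian equations with $n\gg\log m$, we prove matching bounds on the gap for every connected network and all fixed stepsizes, up to a small relative change in $r/n$ (Theorem 1). On rings and tori with constant stepsizes, this gives exact asymptotic constants when $1\ll n/r\ll m$. For such data, it also improves the communication bound of [6].
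2. We bound the gap for all equations that determine the solution (Theorem 2). No such equations beat the Gaussian formula by more than a constant factor, once $r/n$ in the formula is increased by a fixed fraction. Corollary 1 expresses the bounds through a random walk.
3. For Gaussian equations with $mr\ge C(n+\log m)$, a degree-based stepsize rule makes the bound on $1/\lambda$ depend on $m$ only through $\log m$ (Theorem 3). A common primal stepsize cannot achieve this on all networks.

**Organization:** Section 2 describes the problem and the algorithm. Section 3 relates the rate to the gap and develops the formula. Section 4 proves the main theorems. Section 5 treats stepsize design and examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Graph Theory and Notations

The network is a connected undirected graph on $m\ge2$ agents. Agent $i$ has neighbors $\mathcal N_i$, degree $d_i$, and positive stepsizes $\gamma_i,\mu_i,\sigma_i$. Each edge has a stepsize $\omega_{ij}=\omega_{ji}>0$. Put $\Gamma=\operatorname{diag}(\gamma_i)$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Let $L$ be the Laplacian with edge weights $c_{ij}=\omega_{ij}/2$.

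An $m\times m$ matrix acts on $\mathbb R^{mn}$ through its Kronecker product with $I_n$. We write $\|x\|_M^2=x^\top Mx$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. Constants $C_\varepsilon$ depend only on $\varepsilon$. Throughout, $\varepsilon,\delta\in(0,1/2]$.

### 2.2. Decentralized Optimization Problem

The problem of [1] is

$$\min_{\tilde x\in\mathbb R^n}\sum_{i=1}^m f_i(\tilde x)+g_i(\tilde x)\quad\text{s.t.}\quad A_i\tilde x=b_i,\quad \tilde x\in\Omega_i,\quad i=1,\dots,m,$$

where $A_i\in\mathbb R^{r\times n}$, $1\le r<n$, and the $\Omega_i$ are closed boxes.

**Assumption 1.** *Each $f_i$ is convex with $\beta_i$-Lipschitz gradient, and each $g_i$ is finite and convex. The problem has a solution $\tilde x^*$, and the matrix obtained by stacking the $A_i$ has rank $n$.*

Let $C_{ij}=I$ for $i<j$ and $C_{ij}=-I$ otherwise. The algorithm of [1] is

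$$\begin{aligned}
\bar w_{ij}^k&=\tfrac12(w_{ij}^k+w_{ji}^k)+c_{ij}(C_{ij}x_i^k+C_{ji}x_j^k),\\
\bar u_i^k&=\operatorname{prox}_{\mu_i\delta^*_{\Omega_i}}(u_i^k+\mu_ix_i^k),\qquad
\bar v_i^k=\operatorname{prox}_{\sigma_i\delta^*_{\mathcal A_i}}(v_i^k+\sigma_ix_i^k),\\
x_i^{k+1}&=\operatorname{prox}_{\gamma_ig_i}\Big(x_i^k-\gamma_i\Big(\nabla f_i(x_i^k)+\bar u_i^k+\bar v_i^k+\sum_{j\in\mathcal N_i}C_{ij}\bar w_{ij}^k\Big)\Big),\\
w_{ij}^{k+1}&=\bar w_{ij}^k+\omega_{ij}C_{ij}\Delta_i^k,\quad u_i^{k+1}=\bar u_i^k+\mu_i\Delta_i^k,\quad v_i^{k+1}=\bar v_i^k+\sigma_i\Delta_i^k.
\end{aligned}\tag{1}$$

Here $\Delta_i^k=x_i^{k+1}-x_i^k$, $\mathcal A_i=\{z:A_iz=b_i\}$, and $\delta^*$ denotes a support function.

**Assumption 2.** *(Stepsize conditions) For every agent, $\gamma_i(\beta_i+\mu_i+\sigma_i+\sum_{j\in\mathcal N_i}\omega_{ij})\le1/2$.*

This implies the stepsize condition of [1]. Hence (1) converges to a fixed point whenever one exists ([1], Theorem 1; see also [2]).

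Let $P_i$ be the orthogonal projector onto the row space of $A_i$. The **spectral gap** $\lambda$ is defined by

$$H=L+\operatorname{blkdiag}(\sigma_iP_i),\qquad \lambda=\lambda_{\min}(\Gamma^{1/2}H\Gamma^{1/2}).$$

It is positive when the stacked matrix has rank $n$.

## 3. Development of the Rate Formula

We first record how $\lambda$ controls the algorithm. The argument is of a standard type; compare [13]. Put $x^*=\mathbf 1\otimes\tilde x^*$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $\tilde x^*$ is interior to every $\Omega_i$ and every $g_i$ is affine near $\tilde x^*$, then*

$$\|x^k-x^*\|^2=O\big((1-\lambda/2)^k\big).$$

*If all costs are affine and $\Omega_i=\mathbb R^n$, some initialization gives $\limsup_k\|x^k-x^*\|^{2/k}=1-\lambda$.*

**Proof.** Let $s_i=\nabla(f_i+g_i)(\tilde x^*)$ and $\eta=-H^{-1}s$. A fixed point of (1) is

$$x=x^*,\quad u=0,\quad v_i=\sigma_iP_i\eta_i,\quad w_{ij}=c_{ij}(C_{ij}\eta_i+C_{ji}\eta_j).$$

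So the iterates converge. Since the boxes are inactive, $u^k\to0$. For large $k$, we therefore have $\bar u^k=0$, and $g_i$ can be absorbed into $f_i$ as an affine term.

The Moreau decomposition gives $\bar v_i^k=P_i(v_i^k+\sigma_i(x_i^k-\tilde x^*))$. With $z_i^k=\bar v_i^k+\sum_jC_{ij}\bar w_{ij}^k$ and $f(x)=\sum_if_i(x_i)$, the iteration becomes

$$x^{k+1}=x^k-\Gamma(\nabla f(x^k)+z^k),\qquad z^{k+1}=z^k+H(2x^{k+1}-x^k-x^*).$$

Put $\mathsf H=\Gamma^{1/2}H\Gamma^{1/2}$, $e^k=\Gamma^{-1/2}(x^k-x^*)$ and $d^k=\Gamma^{1/2}(\nabla f(x^k)-s)$. Define $y^k$ by $\Gamma^{1/2}(z^k+s)=\mathsf H^{1/2}y^k+\mathsf He^k$. Then

$$e^{k+1}=(I-\mathsf H)e^k-d^k-\mathsf H^{1/2}y^k,\qquad y^{k+1}=y^k+\mathsf H^{1/2}e^{k+1}.$$

For $V_k=\|e^k\|_{I-\mathsf H}^2+\|y^k\|^2$, expansion gives

$$V_{k+1}=V_k-\|y^k\|_{\mathsf H}^2-\|e^k\|_{\mathsf H}^2-2\langle d^k,e^k\rangle+\|\mathsf He^k+d^k\|^2.$$

Since $L\preceq\operatorname{diag}(\sum_j\omega_{ij})$, Assumption 2 shows that $\mathsf H\preceq I/2$ and that the convex function $f(x^*+\Gamma^{1/2}e)+\frac12\|e\|_{\mathsf H}^2$ has a $\frac12$-Lipschitz gradient. By cocoercivity, the last term above is at most $\frac12\langle e^k,\mathsf He^k+d^k\rangle$. Thus $V_{k+1}\le(1-\lambda/2)V_k$.

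For affine costs, start at the fixed point above with $x$ displaced so that $e^0$ is an eigenvector for $\lambda$. Then $e^{k+1}=(1-\lambda)(2e^k-e^{k-1})$. Both characteristic roots have modulus $\sqrt{1-\lambda}$. $\square$

Next, we replace each projector $P_i$ by a scalar $\theta_i\in(0,1)$. Put $\Theta=\operatorname{diag}(\theta_i)$ and

$$M(t,\theta)=L+\Theta\Sigma-t\Gamma^{-1},\qquad \chi_i(t,\theta)=\theta_i+\theta_i(1-\theta_i)\sigma_i\,[M(t,\theta)^{-1}]_{ii}.$$

For $1/m<p<1$, define

$$\boxed{\Lambda(p)=\sup\{t:\ \text{some }\theta\text{ satisfies }M(t,\theta)\succ0\text{ and }\chi_i(t,\theta)\le p\text{ for all }i\}.}\tag{2}$$

This function is nondecreasing and depends only on the network and the stepsizes.

To see that (2) is a convex program, attach a new vertex $i'$ to each agent $i$ by an edge of weight $\sigma_i$. Let $\widehat L$ be the Laplacian of this graph on $2m$ vertices. Put

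$$W=\operatorname{blkdiag}(\Gamma^{-1},0),\qquad Q=\sum_iq_ie_{i'}e_{i'}^\top,\qquad K=\widehat L-tW+Q,$$

where $q_i=\sigma_i\theta_i/(1-\theta_i)$. Eliminating the new vertices gives the Schur complement $M(t,\theta)$, and block inversion gives $\chi_i=q_i(K^{-1})_{i'i'}$. The constraints in (2) become

$$K\succ0,\qquad q_i\le \frac{p}{(K^{-1})_{i'i'}}=p\min_{y_{i'}=1}y^\top Ky.\tag{3}$$

These are convex in $(t,q)$.

The same graph describes $\lambda$. Since $\|P_ix_i\|$ is the distance from $x_i$ to $\ker A_i$,

$$\lambda=\min\{\langle\widehat L,ZZ^\top\rangle:\ Z\in\mathbb R^{2m\times n},\ \langle W,ZZ^\top\rangle=1,\ A_iZ^\top e_{i'}=0\ \ \forall i\}.\tag{4}$$

The next lemma equalizes the $\chi_i$, in the spirit of the leverage score reweighting of [14].

**Lemma 1.** *(Balanced weights) For $1<\nu<m$, there is a unique $\theta$ with $\chi_i(0,\theta)=1/\nu$ for all $i$. Put*

$$G=(L+\Theta\Sigma)^{-1},\qquad \tau(\nu)=\|\Gamma^{-1/2}G\Gamma^{-1/2}\|.$$

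*Then*

$$\frac1{\nu(1+\sigma_iG_{ii})}\le\theta_i\le\frac1\nu,\tag{5}$$

$$\Lambda(p)\ge\Big(1-\frac1{p\nu}\Big)\frac1{\tau(\nu)}\qquad(1/\nu<p<1).\tag{6}$$

**Proof.** Put $q_i=e^{s_i}$. The equations say that $s$ is a critical point of

$$\log\det(\widehat L+Q)-\nu^{-1}\sum_is_i.$$

The determinant is a combination, with positive coefficients, of $\prod_{i\in S}q_i$ over all nonempty sets $S$. Hence the function is strictly convex. Up to a constant, it is at least $\max\{\max_is_i,\sum_is_i\}-\nu^{-1}\sum_is_i$. This homogeneous expression is positive for $s\ne0$, because $1<\nu<m$. A unique minimizer therefore exists.

The definition of $\chi_i$ gives (5). For $t=(1-1/(p\nu))/\tau(\nu)$, we have $M(t,\theta)\succeq M(0,\theta)/(p\nu)$. Thus $\chi_i(t,\theta)\le p$, which proves (6). $\square$

**Lemma 2.** *(Optimality conditions) The supremum (2) is positive and attained, with equality in all the scalar constraints of (3). There are positive vectors $y_1,\dots,y_m\in\mathbb R^{2m}$ such that $X=\sum_iy_iy_i^\top$ satisfies*

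$$\langle W,X\rangle=1,\qquad\langle\widehat L,X\rangle=\Lambda(p),\qquad (e_{i'}^\top y_i)^2=pX_{i'i'}.\tag{7}$$

**Proof.** Allow all real $q$ in (3). The maximizer will turn out to have $q>0$. Lemma 1 with $1/p<\nu<m$ provides a strictly feasible point and shows that the supremum is positive.

Feasibility gives $q_i\le p(\sigma_i+q_i)$. Positivity of the diagonal of $K$ bounds $q_i$ below and $t$ above. Thus a maximizing sequence has a limit point with $t>0$ and $K\succeq0$.

If this $K$ were singular, it would have a positive null vector by the Perron–Frobenius theorem. Then (3) would force $q\le0$, and so $\mathbf 1^\top K\mathbf 1<0$, a contradiction. Hence $K\succ0$, and $K^{-1}$ has positive entries.

Let $h_i=K^{-1}e_{i'}/(K^{-1})_{i'i'}$. The differential of $1/(K^{-1})_{i'i'}$ is $h_i^\top(dK)h_i$. Let $\pi_i\ge0$ be the KKT multipliers, and put $y_i=\sqrt{p\pi_i}\,h_i$. Stationarity in $t$ and $q_i$ reads

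$$\langle W,X\rangle=1,\qquad X_{i'i'}=\pi_i.$$

Since the $h_i$ are positive, all $\pi_i$ are positive. Thus all constraints are active and $q>0$. Finally,

$$\langle K,X\rangle=\sum_i\frac{p\pi_i}{(K^{-1})_{i'i'}}=\sum_iq_i\pi_i=\langle Q,X\rangle,$$

which gives $\langle\widehat L,X\rangle=t=\Lambda(p)$. $\square$

## 4. Convergence Analysis

By (4), we must decide when a quadratic form is nonnegative on a random subspace. We first do this in a general setting.

Let $a_1,\dots,a_N\in\mathbb R^{m'}$ be nonzero, where $N,m'\ge2$. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^n$. For $Z\in\mathbb R^{m'\times n}$ and $F\succ0$, put

$$\mathcal BZ=(a_j^\top Z\xi_j)_{j\le N},\qquad \Phi(F)=\sum_j\frac{a_ja_j^\top}{a_j^\top F^{-1}a_j}.$$

We work with polynomials in the variables $\xi_{j\alpha}$, with $L^2$ norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle_2$. Let $\partial_{j\alpha}$ be the partial derivative and $\partial_{j\alpha}^*=\xi_{j\alpha}-\partial_{j\alpha}$ its adjoint. Let $\mathcal H_s$ be the span of the Hermite polynomials of total degree $s$.

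The following facts are standard [15]. The spaces $\mathcal H_s$ are orthogonal, and $\partial^*_{j\alpha}$ maps $\mathcal H_s$ into $\mathcal H_{s+1}$. For two variables $u,v$,

$$\langle\partial_u^*\phi,\partial_v^*\psi\rangle_2=\mathbf 1_{u=v}\langle\phi,\psi\rangle_2+\langle\partial_v\phi,\partial_u\psi\rangle_2.\tag{8}$$

If $\deg\phi\le\ell$, then

$$\sum_u\|\partial_u\phi\|_2^2\le\ell\|\phi\|_2^2,\qquad \|\phi\|_4\le3^{\ell/2}\|\phi\|_2.\tag{9}$$

For a family of vectors $h=(h_j)$, define

$$\mathsf C_h\phi=\sum_{j,\alpha}(\partial^*_{j\alpha}\phi_j)\,h_je_\alpha^\top,\qquad(\mathsf DZ)_j=\sum_\alpha\partial^*_{j\alpha}(a_j^\top Ze_\alpha).$$

On polynomial matrices, $\mathcal B=\mathsf D+\mathsf C_a^*$.

**Lemma 3.** *Let $\|a_j\|=1$, and let $Z,\phi,\phi'$ have degree at most $\ell$. Then*

$$\sum_j\Big|\|(\mathsf DZ)_j\|_2^2-\|Z^\top a_j\|_2^2\Big|\le\ell\|Z\|_2^2,\tag{10}$$

$$\Big|\langle\mathsf C_h\phi,\mathsf C_{h'}\phi'\rangle_2-n\sum_jh_j^\top h_j'\langle\phi_j,\phi_j'\rangle_2\Big|\le\ell\Big(\sum_j\|h_j\|^2\|\phi_j\|_2^2\Big)^{1/2}\Big(\sum_j\|h'_j\|^2\|\phi'_j\|_2^2\Big)^{1/2}.\tag{11}$$

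*Moreover, let $\ell$ be even, and let $J$ be a symmetric $d\times d$ polynomial matrix of degree at most two. If $0\le\langle\psi,J\psi\rangle_2\le\|\psi\|_2^2$ for all polynomial vectors $\psi$ of degree at most $\ell$, then for $s>0$,*

$$\mathbb P(\|J\|\ge1+s)\le d(1+s)^{-\ell}.\tag{12}$$

**Proof.** Put $z=Z^\top a_j$. By (8), the $j$th difference in (10) is $\sum_{\alpha,\beta}\langle\partial_{j\beta}z_\alpha,\partial_{j\alpha}z_\beta\rangle_2$. Its modulus is at most $\sum_\beta\|\partial_{j\beta}Z\|_2^2$. Sum over $j$ and use (9).

The difference in (11) is $\sum_{j,l,\alpha}h_j^\top h_l'\langle\partial_{l\alpha}\phi_j,\partial_{j\alpha}\phi_l'\rangle_2$. Apply the Cauchy–Schwarz inequality and (9).

Finally, the compression $\widehat J$ of $J$ to polynomials of degree at most $\ell$ is a contraction. For a constant unit vector $e$, we have $J^{\ell/2}e=\widehat J^{\ell/2}e$. Hence $\mathbb E\operatorname{tr}J^\ell\le d$, and Markov's inequality gives (12). $\square$

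**Lemma 4.** *(An inequality on the kernel) Fix $F\succ0$. With probability at least $1-\delta$, every $Z\in\ker\mathcal B$ satisfies*

$$\langle\Phi(F),ZZ^\top\rangle\le\big((1+\varepsilon)n+C_\varepsilon\log(m'/\delta)\big)\langle F,ZZ^\top\rangle.$$

**Proof.** Replace $Z$ by $F^{1/2}Z$ and $a_j$ by the unit vector along $F^{-1/2}a_j$. Then $F=I$ and $\Phi(F)=S:=\sum_ja_ja_j^\top$.

For a polynomial $Z$ of degree at most $\ell$, (11) gives $\|\mathsf C_a^*Z\|_2\le\sqrt{n+\ell}\,\|Z\|_2$. Together with (10), this yields

$$\big|\|\mathcal BZ\|_2-\|S^{1/2}Z\|_2\big|\le\rho\|Z\|_2,\qquad\rho=\sqrt\ell+\sqrt{n+\ell}.$$

Put $\eta=\varepsilon/10$ and

$$\mathcal Q=(1+1/\eta)\mathcal B^\top\mathcal B+(1+\eta)\rho^2I-S.$$

On these polynomials, the $L^2$ quadratic form of $\mathcal Q$ lies between $0$ and that of $(6/\eta)(S+\rho^2I)$. Thus (12) applies to

$$J=I-\frac\eta6(S+\rho^2I)^{-1/2}\mathcal Q(S+\rho^2I)^{-1/2}.$$

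Suppose that a nonzero $Z\in\ker\mathcal B$ has $|S^{1/2}Z|^2\ge(1+2\eta)\rho^2|Z|^2$. Testing $J$ at $(S+\rho^2I)^{1/2}Z$ gives $\|J\|\ge1+\eta^2/24$. This has probability at most $\delta$ for an even $\ell=O(\eta^{-2}\log(m'n/\delta))$.

For this choice, $(1+2\eta)\rho^2\le(1+\varepsilon/2)n+C_\varepsilon\log(m'n/\delta)$. Absorbing the term in $\log n$ into $\varepsilon n/2$ and a constant completes the proof. $\square$

The next lemma is a converse. It produces an element of the kernel on which a given form is negative.

**Lemma 5.** *(Construction in the kernel) Let $n'$ be an integer with $n/2\le n'\le(1-\varepsilon)n$. Suppose that $X=\sum_jh_jh_j^\top$ satisfies*

$$a_j^\top h_j>0,\qquad a_j^\top Xa_j=n'(a_j^\top h_j)^2\quad(j\le N).$$

*Let $F_0\succ0$, $-F_0\preceq E\preceq F_0$ and $\langle E,X\rangle\le-\varepsilon\langle F_0,X\rangle$. If $n\ge C_\varepsilon\log(N/\delta)$, then with probability at least $1-\delta$ some $Z\in\ker\mathcal B$ has $\langle E,ZZ^\top\rangle<0$.*

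**Proof.** Fix the following constants, which depend only on $\varepsilon$:

$$\eta=\varepsilon^2/8,\qquad\kappa=\varepsilon^2/64,\qquad B=64/(\kappa\eta^2),\qquad T=\lceil8B/\eta\rceil.$$

*Step 1: choice of metric.* Put $n_1=(1-\varepsilon/2)n$. For any $F\succ0$, the Cauchy–Schwarz inequality gives

$$\langle\Phi(F),X\rangle\le n'\sum_jh_j^\top Fh_j=n'\langle F,X\rangle.$$

The map $\Phi$ is monotone, so the sequence $F_{s+1}=F_0+\Phi(F_s)/n_1$ increases. Since $n'/n_1\le1-\varepsilon/2$, it satisfies $\langle F_s,X\rangle\le(2/\varepsilon)\langle F_0,X\rangle$. The coefficients of $\Phi(F_s)$ are therefore bounded, because $a_j^\top Xa_j>0$. Hence $F_s$ converges to some $F=F_0+\Phi(F)/n_1$.

Change coordinates so that $F=I$, normalize the $a_j$, and rescale the $h_j$ by a common factor. We then have

$$\sum_ja_ja_j^\top\preceq n_1I,\qquad\|E\|\le1,\qquad\operatorname{tr}X=1,\qquad\langle E,X\rangle\le-4\eta.\tag{13}$$

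*Step 2: a right inverse.* Let $\ell$ be the largest even integer not exceeding $\varepsilon n/8$. For $\deg\phi\le\ell$, Lemma 3 and (13) give

$$\big|\|\mathsf C_a\phi\|_2^2-n\|\phi\|_2^2\big|\le\ell\|\phi\|_2^2,\qquad\|\mathsf D^*\phi\|_2^2\le(n_1+\ell)\|\phi\|_2^2.$$

Since $\mathcal B^\top=\mathsf C_a+\mathsf D^*$, it follows that $\kappa n\|\phi\|_2^2\le\|\mathcal B^\top\phi\|_2^2\le4n\|\phi\|_2^2$. Apply (12) to $J=I-(\mathcal B\mathcal B^\top-\kappa nI)/(4n)$. Except with probability $N(1+\kappa/8)^{-\ell}\le\delta/2$, we obtain

$$\mathcal B\mathcal B^\top\succeq\tfrac12\kappa nI.\tag{14}$$

*Step 3: an approximate kernel element.* In this step, use only the first $n'$ coordinates of each $\xi_j$, and set the other columns of all matrices to zero. Lemma 3 then applies with $n'$ in place of $n$. We now take $\ell=2T\le n'$.

Start with $\phi_j^0=1$, and for $0\le t<T$ define

$$Z_t=\frac{\mathsf C_h\phi^t}{\sqrt{n'}},\qquad\phi_j^{t+1}=-\frac{(\mathsf DZ_t)_j}{\|(\mathsf DZ_t)_j\|_2}.$$

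If a denominator vanishes, take any unit element of $\mathcal H_{2t+2}$. Thus $\phi_j^t$ is a unit element of $\mathcal H_{2t}$, and the entries of $Z_t$ lie in $\mathcal H_{2t+1}$. Applying (11) to the scalar families $(y^\top h_j)_j$, for all $y\in\mathbb R^{m'}$, gives

$$(1-\ell/n')X\preceq\mathbb E\,Z_tZ_t^\top\preceq(1+\ell/n')X.\tag{15}$$

By orthogonality, the same bounds hold for $Z=T^{-1/2}\sum_{t<T}Z_t$.

Let $\psi_j^t=\sqrt{n'}(a_j^\top h_j)\phi_j^t$. Then $\|\psi_j^t\|_2^2=a_j^\top Xa_j$ and $\|\psi^t\|_2^2\le n'$. By (11),

$$\|\mathsf C_a^*Z_t-\psi^t\|_2\le\ell/\sqrt{n'}\le\sqrt\ell.$$

By (10), (15) and the inequality $(u-v)^2\le|u^2-v^2|$ for $u,v\ge0$,

$$\|\mathsf DZ_t+\psi^{t+1}\|_2^2\le\sum_j\Big|\|(\mathsf DZ_t)_j\|_2^2-a_j^\top Xa_j\Big|\le3\ell.$$

Hence $\mathcal BZ_t$ differs from $\psi^t-\psi^{t+1}$ by at most $3\sqrt\ell$ in norm. The sum telescopes, and

$$\|\mathcal BZ\|_2\le2\sqrt{n/T}+5T.\tag{16}$$

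*Step 4: concentration and correction.* Define $\Psi\ge0$ by

$$\Psi^2=\min_{|Y|=1}\Big\{\langle I+E,YY^\top\rangle+\frac Bn\|\mathcal BY\|^2\Big\}.$$

Since $I+E\succeq0$ and $\|a_j\|=1$, the function $\Psi$ is $\sqrt{B/n}$-Lipschitz in $\xi$. The Gaussian Poincaré and concentration inequalities [16] give

$$\operatorname{Var}\Psi\le B/n,\qquad\mathbb P(\Psi>\mathbb E\Psi+s)\le e^{-ns^2/(2B)}.$$

Put $U=|Z|^2/\mathbb E|Z|^2$, with $Z$ from Step 3. By (13), (15) and (16), for large $n$,

$$\mathbb E[\Psi^2U]\le\frac{(1+2T/n')(1-4\eta)+\eta+50BT^2/n}{1-2T/n'}\le1-2\eta.$$

Thus $\mathbb E[\Psi U]\le1-\eta$. By (9), $\|U\|_2\le3^{2T}$, so

$$\mathbb E\Psi\le\mathbb E[\Psi U]+3^{2T}\sqrt{B/n}\le1-3\eta/4.$$

Consequently $\Psi\le1-\eta/2$, except with probability $\delta/2$.

On this event, a minimizer $Y$ satisfies $\langle E,YY^\top\rangle\le-\eta/2$ and $\|\mathcal BY\|^2\le n/B$. By (14), projecting $Y$ onto $\ker\mathcal B$ moves it by at most $\sqrt{2/(\kappa B)}$. The quadratic form changes by at most twice this distance, which is less than $\eta/2$. $\square$

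These lemmas give the main result. It holds for arbitrary positive stepsizes chosen independently of the $A_i$.

**Theorem 1.** *(Gaussian equations) Let the entries of $A_1,\dots,A_m$ be independent standard Gaussians, with $mr>n$. Put*

$$\hat n=(1+\varepsilon)n+C_\varepsilon\log(m/\delta).$$

*On every connected network, each of the following holds with probability at least $1-\delta$.*

*(i) If $mr>\hat n$, then $\lambda\ge\Lambda(r/\hat n)$.*

*(ii) If $n\ge C_\varepsilon\log(m/\delta)$ and $(1+\varepsilon)r<n$, then $\lambda\le(1+\varepsilon)\Lambda\big((1+\varepsilon)r/n\big)$.*

**Proof.** Let the $\xi_j$ be the $N=mr$ rows of the $A_i$. Put $a_j=e_{i'}$ when row $j$ belongs to agent $i$. The linear constraints in (4) then say that $\mathcal BZ=0$.

(i) Take the maximizer $K$ of Lemma 2 at $p=r/\hat n$. Then $\Phi(K)=\hat nQ$. Lemma 4 with $F=K$ gives $\langle K-Q,ZZ^\top\rangle\ge0$ on $\ker\mathcal B$. Since $K-Q=\widehat L-\Lambda(p)W$, the claim follows from (4).

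(ii) Put $n'=\lceil n/(1+\varepsilon)\rceil$ and $p=r/n'$. Take $y_i$ and $X$ from Lemma 2, and put $h_j=y_i/\sqrt r$ for the rows $j$ of agent $i$. Let

$$E=\widehat L-(1+\varepsilon)\Lambda(p)W,\qquad F_0=\widehat L+(1+\varepsilon)\Lambda(p)W.$$

By (7), the hypotheses of Lemma 5 hold with $\varepsilon/3$ in place of $\varepsilon$. Its condition on $n$ follows from $N\le mn$ after enlarging $C_\varepsilon$. Now (4) gives $\lambda\le(1+\varepsilon)\Lambda(p)$, and $p\le(1+\varepsilon)r/n$. $\square$

We next show that designing the equations cannot gain much.

**Theorem 2.** *(Arbitrary equations) Let the stacked matrix have rank $n$, and put $p=r/n$. For $1<\nu<1/p$ and $p<p'<1$,*

$$\frac1\lambda\ge(1-p\nu)\,\tau(\nu),\qquad\lambda\le\frac{\Lambda(p')}{(1-\sqrt{p/p'})^2}.$$

**Proof.** Take $\theta$, $G$ and $\tau=\tau(\nu)$ from Lemma 1, and let $M=G^{-1}$. By the Perron–Frobenius theorem, there is $h>0$ with

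$$Mh=\varphi:=\tau^{-1}\Gamma^{-1}h,\qquad h^\top\Gamma^{-1}h=1.$$

For a block-diagonal $V\succeq0$ with $n\times n$ blocks $V_i$, put

$$R=(M+V)^{-1},\qquad Y=R(\varphi\otimes I_n),\qquad\mathcal F(V)=\operatorname{tr}[(\varphi\otimes I_n)^\top Y].$$

Then $\mathcal F(0)=n/\tau$ and $R_{ii}\preceq G_{ii}I$. We claim that the blocks of $Y$ satisfy

$$Y_iY_i^\top\preceq(h_i^2/G_{ii})R_{ii}.\tag{17}$$

Let $R'$ be the inverse of the matrix obtained from $M+V$ by deleting block row and column $i$. Block inversion gives

$$Y_i=R_{ii}E_i,\qquad E_i=\varphi_iI+\sum_{j\in\mathcal N_i}\sum_{l\ne i}c_{ij}R'_{jl}\varphi_l.$$

Expand $R'$ in the Neumann series about the diagonal blocks $M_{jj}I+V_j$. Their inverses have norm at most $1/M_{jj}$, and all $c_{jl}$ are nonnegative. Thus each term is dominated in norm by the corresponding term of the convergent scalar series for $V=0$. It follows that $\|E_i\|\le h_i/G_{ii}$. Since $R_{ii}^2\preceq G_{ii}R_{ii}$, this proves (17).

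Write $P_i=U^\top U$, where $U$ has at most $r$ rows and they are orthonormal. By the Woodbury identity, (17) and (5), adding $\sigma_iP_i$ to $V_i$ decreases $\mathcal F$ by

$$\operatorname{tr}\big[(\sigma_i^{-1}I+UR_{ii}U^\top)^{-1}UY_iY_i^\top U^\top\big]\le\frac{rh_i^2}{\sigma_i^{-1}+G_{ii}}\le r\nu\theta_i\sigma_ih_i^2.$$

Start from $V=0$ and add all the projectors in turn. The total decrease is at most $r\nu h^\top Mh=r\nu/\tau$. At the end, $M+V\succeq H\succeq\lambda\Gamma^{-1}$. Therefore

$$\frac{n-r\nu}{\tau}\le\mathcal F(V)\le\frac{n\,\varphi^\top\Gamma\varphi}\lambda=\frac n{\lambda\tau^2}.$$

This is the first claim. For the second, take $\nu=1/\sqrt{pp'}$ and use (6). $\square$

To interpret these bounds, consider a continuous-time walk that jumps from $i$ to $j$ at rate $\gamma_ic_{ij}$. While at $i$, it *reads* that agent at rate $\gamma_i\sigma_i$. Let $\mathcal T(k)$ be the largest expected time, over starting agents, needed to read $k$ distinct agents. Put

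$$\varkappa=1+\tfrac12\log\Big(\max_i\gamma_i\sum_j\gamma_j^{-1}\Big).$$

**Corollary 1.** *For all equations of stacked rank $n$ and every integer $1\le k<n/r$,*

$$\frac1\lambda\ge\Big(1-\sqrt{kr/n}\Big)^2\frac{\mathcal T(k)}\varkappa.$$

*On the event of Theorem 1(i), for every integer $k$ with $\hat n/r<k\le m$,*

$$\frac1\lambda\le\Big(1-\sqrt{\hat n/(kr)}\Big)^{-2}\mathcal T(k).$$

**Proof.** Take the weights of Lemma 1. At each reading of $i$, mark the walk with probability $\theta_i$. Let $\zeta$ be the time of the first mark. From a start $o$, the expected time spent at $i$ before $\zeta$ is $G_{oi}/\gamma_i$.

Given that $i$ is read by time $\zeta$, the first mark occurs at $i$ with probability

$$\theta_i+(1-\theta_i)\theta_i\sigma_iG_{ii}=1/\nu.$$

Summing over $i$ shows that, from every start, the expected number of distinct agents read by time $\zeta$ is exactly $\nu$.

Let $t_\nu=\max_o\mathbb E_o\zeta$, the largest row sum of $G\Gamma^{-1}$. Then $\tau(\nu)\le t_\nu$. Also, the spectral theorem gives

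$$\mathbb P_o(\zeta>t)\le\min\Big\{1,\Big(\gamma_o\sum_j\gamma_j^{-1}\Big)^{1/2}e^{-t/\tau(\nu)}\Big\}.$$

Integration yields $t_\nu\le\varkappa\tau(\nu)$.

Let $\rho_k$ be the time at which the $k$th distinct agent is read. If $k>\nu$, Markov's inequality gives $\mathbb P_o(\zeta>\rho_k)\le\nu/k$. Restarting at $\rho_k$ yields

$$t_\nu\le\mathcal T(k)+(\nu/k)t_\nu.$$

If $k<\nu$, the same restart gives $\nu\le k+\nu\,\mathbb P_o(\zeta>\rho_k)$, so $\mathbb P_o(\zeta\le\rho_k)\le k/\nu$. Restarting at $\zeta$ yields

$$\mathcal T(k)\le t_\nu+(k/\nu)\mathcal T(k).$$

The first claim follows from Theorem 2 with $\nu=\sqrt{kn/r}$. The second follows from (6) with $\nu=\sqrt{k\hat n/r}$. $\square$

## 5. Stepsize Design and Examples

### 5.1. A Local Stepsize Rule

Consider the uncoordinated stepsizes

$$\omega_{ij}=\frac2{\min(d_i,d_j)},\qquad\sigma_i=\mu_i=\sum_{j\in\mathcal N_i}c_{ij},\qquad\gamma_i=\frac1{2\beta_i+8\sigma_i}.\tag{18}$$

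They satisfy Assumption 2, and $\sigma_i\ge1$. These edge weights were introduced for random walks in [17], and David and Feige [18] proved that they give quadratic cover time. We need a version for short walks, in the spirit of [19].

**Theorem 3.** *Use (18) on any connected network. For Gaussian equations with $mr\ge2\hat n$, with probability at least $1-\delta$,*

$$\frac1\lambda\le C\,(1+\max_i\beta_i)\Big(\frac{\hat n}r\Big)^2,$$

*where $C$ is an absolute constant.*

**Proof.** Take $\nu=4\hat n/(3r)$, so that $m\ge3\nu/2$. By Theorem 1(i) and (6), $1/\lambda\le4\tau(\nu)\le4t_\nu$. It suffices to show that $\sum_j\sigma_jG_{oj}=O(\nu^2)$ for every $o$. We use the identity $\sum_jG_{oj}\theta_j\sigma_j=1$.

We first show that $\rho:=\max_iG_{ii}\le480\nu$. Assume $\rho\ge8$, choose $i$ attaining the maximum, and put $\phi_j=G_{ij}/\rho$. Then $\phi_i=1$ and $\phi^\top L\phi\le1/\rho$. By (5), $\theta_j\sigma_j\ge1/(\nu(1+\rho))$, so $\sum_j\phi_j\le9\nu/8$. Hence the sets

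$$S_1=\{\phi>7/8\}\subseteq S_2=\{\phi>3/4\}$$

have fewer than $3\nu/2\le m$ elements.

Suppose some $j\in S_1$ has degree at least $3\nu$. At least half of its neighbors lie outside $S_2$, and each of its edges has weight at least $1/d_j$. Thus $\phi^\top L\phi\ge1/128$.

Otherwise, take a shortest path $j_0=i,\dots,j_s$ to the complement of $S_1$. All neighbors of $j_0,\dots,j_{s-2}$ lie in $S_1$, and every vertex is adjacent to at most three vertices of the path. The sum of the reciprocal edge weights along the path is therefore at most

$$\sum_{t<s}d_{j_t}\le3\,\#S_1+3\nu\le7.5\nu.$$

The Cauchy–Schwarz inequality gives $\phi^\top L\phi\ge1/(480\nu)$. In both cases, $\rho\le480\nu$.

Now fix $o$. Put $\psi_j=G_{oj}$ and $\eta_j=G_{oj}/G_{jj}$, which is the probability of visiting $j$ before $\zeta$. Since $G_{jj}\ge1/(L_{jj}+\theta_j\sigma_j)\ge1/(2\sigma_j)$, inequality (5) gives $\theta_j\sigma_jG_{jj}\ge1/(3\nu)$. Hence $\sum_j\eta_j\le3\nu$.

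The strong Markov property gives $\psi_l\ge\eta_jG_{jl}$ and $G_{jl}\le G_{jj}$. Consequently,

$$\sum_lc_{jl}(\psi_j-\psi_l)_+\le\eta_j\sum_lc_{jl}(G_{jj}-G_{jl})\le\eta_j.$$

Assign each edge to an endpoint of smaller degree. Then

$$\sum_j\sigma_j\psi_j=\sum_{\text{edges}}c_{jl}(\psi_j+\psi_l)\le2\sum_j\psi_j+\sum_{\text{edges}}c_{jl}|\psi_j-\psi_l|\le3\nu(2\rho+1).$$

This is $O(\nu^2)$, as required. $\square$

Uncoordinated stepsizes are essential here. On a star with a common $\gamma_i=\gamma$, Assumption 2 at the center forces $\gamma c_{ij}\le1/(4(m-1))$ for some leaf $j$. A test vector supported at $j$ with value in $\ker A_j$ then gives $1/\lambda\ge4(m-1)$.

### 5.2. Rings and Tori

Let $w_d=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\big(\sum_j(2-2\cos y_j)\big)^{-1}dy$ for $d\ge3$.

**Corollary 2.** *Consider the $d$-dimensional discrete torus with equal sides and $m$ vertices, with fixed $d$ and fixed stepsizes $\gamma,\sigma,\omega$. Let the equations be Gaussian. Suppose that $p=r/n\to0$, $mp\to\infty$ and $\log m=o(n)$. Then, in probability,*

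$$\lambda\sim\begin{cases}\gamma\omega p^2/2,&d=1,\\[2pt] 2\pi\gamma\omega\,p/\log(1/p),&d=2,\\[2pt] \gamma p/(\sigma^{-1}+2w_d/\omega),&d\ge3.\end{cases}$$

**Proof.** By convexity of (3) and symmetry, we may take all $\theta_i$ equal. Put $c=\omega/2$ and $\mathsf g(s)=m^{-1}\operatorname{tr}(L+sI)^{-1}$. Then

$$\Lambda(p)=\gamma\max_{s>0}\{\sigma\theta(s)-s\},$$

where $\theta(s)\in(0,p)$ solves $\theta+\theta(1-\theta)\sigma\mathsf g(s)=p$. Only $s\le\sigma p$ matters. Uniformly in $s$,

$$\sigma\theta(s)=\frac{(1+O(p))\,p}{\sigma^{-1}+\mathsf g(s)}.$$

For $d=1$, $\mathsf g(s)=\coth(ma/2)/\sqrt{s^2+4cs}$, where $\cosh a=1+s/(2c)$. The objective is therefore at most $(2+o(1))p\sqrt{cs}-s\le(1+o(1))cp^2$. This value is reached asymptotically at $s=cp^2$.

For $d\ge2$, comparing the Fourier sum with its integral gives, as $s\to0$ and $m\to\infty$,

$$\mathsf g(s)=\frac1{ms}+\begin{cases}(4\pi c)^{-1}\log\dfrac1{s+1/m}+O(1),&d=2,\\ w_d/c+o(1),&d\ge3.\end{cases}$$

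For the upper bounds, use $\mathsf g(s)\ge\mathsf g(\sigma p)$. For the lower bounds, take $s=\eta p/\log(1/p)$ if $d=2$ and $s=\eta p$ if $d\ge3$. Pass to the limit, and then let $\eta\downarrow0$.

Thus $\Lambda(p)$ has the stated asymptotics. They also hold at fixed multiples of $p$, so Theorem 1 with $\varepsilon\downarrow0$ completes the proof. $\square$

These formulas improve the communication bound of [6] for such data. Assume smooth strongly convex $f_i$, no boxes, and $g_i=0$. So that the costs can affect the solution, let the rows of the $A_i$ be standard Gaussian in a fixed subspace of dimension $n_0\le n$. Assume the regime of Corollary 2 with $n_0$ in place of $n$.

The matrix $H$ splits along this subspace, and it acts as $L$ on the complement. Let $\kappa_H$ be the ratio of its extreme positive eigenvalues. The method of Salim et al. [20] reaches accuracy $\epsilon$ with $O(\sqrt{\kappa_f\kappa_H}\log(1/\epsilon))$ multiplications by $H$, each of which takes one communication round. The bound of [6] has $\hat\kappa\kappa_W$ in place of $\kappa_H$, where

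$$\hat\kappa=\frac{\max_i\|A_i\|^2}{\lambda_{\min}^+(m^{-1}\sum_iA_i^\top A_i)}\ge v:=\frac{n_0}r$$

by taking traces. Corollary 2 gives the following orders, with probability tending to one.

| Network | $\hat\kappa\kappa_W$ in [6], at least | $\kappa_H$ for $n_0<n$ | $\kappa_H$ for $n_0=n$ |
|---|---|---|---|
| Ring | $vm^2$ | $m^2$ | $v^2$ |
| Torus, $d=2$ | $vm$ | $m+v\log v$ | $v\log v$ |
| Torus, $d\ge3$ | $vm^{2/d}$ | $m^{2/d}+v$ | $v$ |

The lower bound in [6] concerns worst-case data, so there is no conflict.

## 6. Conclusions

For overdetermined Gaussian equations with $n\gg\log m$, the spectral gap of algorithm (1) is given by the convex program (2) on every connected network, in the sense of Theorem 1. The relevant network quantity is the time a walk needs to read about $n/r$ agents, and a local stepsize rule keeps the inverse gap at most quadratic in $(n+\log m)/r$ once $mr\ge2\hat n$.

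Several cases are not settled here. The two bounds in Theorem 1 need not be close where $\Lambda$ changes rapidly, as it does near $mr=n$. The case $mr<n$, the exact formula for non-Gaussian rows, and the linear rate with active boxes or a solution at a kink of some $g_i$ are also left open.
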